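# A single linear program of nearly optimal size for scalar nonconvex variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar variational problems on Lipschitz domains in $\mathbb R^n$, possibly nonconvex in both the unknown and its gradient, are approximated by one linear program. We assume that the Dirichlet datum is Lipschitz, that the integrand has local Hölder smoothness $\alpha\in(0,2]$ in all variables, and that the relaxed problem has a Young-measure solution with bounded support. Then a program with $O(h^{-(2n+1)}|\log h|^{n+1})$ unknowns yields the global minimum, and admissible relaxed near-minimizers, with energy error $O(h^\alpha)$. No additive structure, smallness condition, uniqueness or further regularity of solutions is needed. Apart from the logarithm, no deterministic method using the same number of point values of the integrand approximates the minimum at a better rate on this class.

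**Key Words.** Young measures, relaxed variational problems, linear programming, functional lifting, global minimization, a-priori error estimates.

**AMS Subject Classification:** 49M20, 65K10, 65N15, 90C05.

## 1. Introduction

When an energy density is nonconvex in the gradient, minimizing sequences may oscillate, and their limits are described by Young measures [18]. The relaxed energy is linear in these measures, which makes linear programming a natural tool [2, 7]. Nonconvexity in the unknown itself survives this relaxation and may produce many local minima.

Bartels and Roubíček [3] treat densities $F(x,\nabla u)+G(x,u)$ by linearizing $G$ and solving a sequence of linear programs. Their a-priori estimate [3, Theorem 4.6 and (4.15)] gives an $L^2$-error $O(h^\beta|\log h|)$ for a mesh size $h$ and a gradient grid of size $h^{2\beta}$. Here $\beta\le1$ reflects assumed higher regularity of auxiliary solutions. The estimate also requires bounded gradients, monotonicity properties of the convex envelope $F^{**}$, and a smallness condition under which the relaxed functional is convex in $u$. The authors point out that additive coupling appears essential to their argument. The rates in [2, 6] and in the recent work [8] likewise concern convex relaxed functionals and depend on regularity of the solution or the stress.

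Without convexity in $u$, a scalar problem can still be convexified by passing to the subgraph of $u$. This is the calibration or lifting method [1, 4, 17]; its exactness in terms of occupation measures is proved in [13]. Discretizations are proposed in [15, 17, 22], and related minimum-cut approximations go back to [12, 20]. Semidefinite relaxations for polynomial densities converge if the minimizer is unique [10], and rates for such relaxations are known in optimal control, where the independent variable is one-dimensional [19]. We are not aware of a sharp rate for a linear program that solves the general multidimensional problem.

Our aim is to prove such a rate for

$$(\mathfrak P)\qquad\begin{cases}\text{Minimize}&\Phi(u):=\displaystyle\int_\Omega\varphi(x,u(x),\nabla u(x))\,\mathrm dx,\\ \text{subject to}&u\in W^{1,p}(\Omega),\quad u|_{\partial\Omega}=u_{\rm D},\end{cases}$$

where $\Omega\subset\mathbb R^n$ is a bounded Lipschitz domain, $p>1$, and $u_{\rm D}$ is Lipschitz. Suppose that $\varphi$ has smoothness $\alpha\in(0,2]$ in the sense of (2.2) below, and that some relaxed solution has bounded support. We show that one program with $M$ unknowns has energy error $M^{-\alpha/(2n+1)}$, up to a logarithmic factor, and that this exponent is optimal.

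For $\alpha=2$ and under the monotonicity conditions of [3], the resulting $L^2$-error is $M^{-1/(2n+1)}$ up to logarithms, without higher regularity. Counting all atoms, the estimate of [3] gives $M^{-1/(3n)}$ in its most regular case. In return, we need some smoothness in $x$, whereas [3] starts from Carathéodory integrands.

Several ingredients are known: the lifting, mollification with a variable radius [5], mollification before interpolation [21], and positivity via Bernstein coefficients [14]. The new steps are the construction of an exactly feasible discrete point whose energy is accurate to second order, and a joint grading of the spatial and gradient meshes that accommodates the boundary condition without increasing the order of the program's size.

Section 2 fixes the relaxation and the assumptions. Section 3 defines the program and recovers admissible functions from it. The a-priori estimate is proved in Section 4, together with consequences for the $L^2$-error, the stress, and unbounded gradients. Section 5 establishes optimality, and Section 6 discusses examples.

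## 2. The Young-measure relaxation

Let $\varphi$ be continuous on $\overline\Omega\times\mathbb R\times\mathbb R^n$, with $\varphi(x,t,s)\ge-c(1+|t|^{q_0})$ for some $q_0$ such that $W^{1,p}(\Omega)\subset L^{q_0}(\Omega)$. Let $\mathcal Y^p(\Omega;\mathbb R^n)$ be the set of weakly* measurable families $\nu=(\nu_x)$ of probability measures on $\mathbb R^n$ with $\int_\Omega\int|s|^p\nu_x(\mathrm ds)\,\mathrm dx<\infty$. The relaxed problem is

$$(\mathfrak{RP})\qquad\begin{cases}\text{Minimize}&\bar\Phi(u,\nu):=\displaystyle\int_\Omega\int_{\mathbb R^n}\varphi(x,u(x),s)\,\nu_x(\mathrm ds)\,\mathrm dx,\\ \text{subject to}&\int s\,\nu_x(\mathrm ds)=\nabla u(x)\ \text{ for a.a. }x\in\Omega,\\ &u\in W^{1,p}(\Omega),\quad\nu\in\mathcal Y^p(\Omega;\mathbb R^n),\quad u|_{\partial\Omega}=u_{\rm D}.\end{cases}$$

We denote its infimum by $\mathfrak m$. Under the usual growth and coercivity conditions, $\mathfrak m$ is attained and equals $\inf(\mathfrak P)$; see [18].

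Extend $u_{\rm D}$ to $\mathbb R^n$ and choose $R$ with $|u_{\rm D}|\le R$ and $|\nabla u_{\rm D}|\le R$. Let $\mathfrak m_R\ge\mathfrak m$ be the infimum over admissible pairs with $\operatorname{supp}\nu_x\subset\{|s|\le R\}$. The condition $\mathfrak m_R=\mathfrak m$ corresponds to the boundedness assumption in [3, Section 4.1]. Replacing $u$ by $u/R$ and $\varphi$ by $\varphi(x,Rt,Rs)$, *we normalize $R=1$*.

Put $N:=n+1$ and $\Lambda:=2\sqrt n$. Fix $L\ge3+\Lambda(1+\operatorname{diam}\Omega)$ such that $\overline\Omega\subset[1-L,L-1]^n$, and set

$$Q:=[-L,L]^n,\qquad Z:=[-L,L]^N,\qquad X:=\Omega\times[-L,L]^N.$$

We write $z=(x,t)\in Z$ and $\zeta=(x,t,s)\in X$. After adding a constant to $\varphi$, we assume that there are $K>0$ and $\alpha\in(0,2]$ with

$$0\le\varphi\le K\quad\text{on }X,\tag{2.1}$$

and that for each $\zeta\in X$ there is $\zeta^*\in\mathbb R^{2n+1}$ with $|\zeta^*|\le K$ and

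$$\varphi(\tilde\zeta)\le\varphi(\zeta)+\zeta^*\cdot(\tilde\zeta-\zeta)+K|\tilde\zeta-\zeta|^\alpha\quad\text{for all }\tilde\zeta\in X.\tag{2.2}$$

**Remark 2.1.** Condition (2.2) holds for integrands of class $C^{0,\alpha}_{\rm loc}(\mathbb R^{2n+1})$ if $\alpha\le1$, and of class $C^{1,\alpha-1}_{\rm loc}(\mathbb R^{2n+1})$ if $\alpha>1$. Being one-sided, it is also preserved by finite minima.

Unless stated otherwise, the positive constants $c$, $C$, $h_0$ depend only on $\Omega$, $L$ and the mesh constant $c_0$ below. We always assume $0<h\le h_0$, decreasing $h_0$ when necessary.

## 3. A linear program to approximate $(\mathfrak{RP})$

### 3.1. The discretization

Let $r(x):=\operatorname{dist}(x,\partial\Omega)$ for $x\in\mathbb R^n$, and define

$$\sigma:=\frac1{8n+4},\qquad\gamma:=\frac12+\sigma,\qquad\delta:=r+h^2,\qquad\ell:=h\delta^\gamma,\qquad d:=h\delta^{\gamma-1}.$$

The function $\ell$ will be the mesh size in $z$, and $d$ the mesh size in $s$. On $Q$ we have

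$$h^3\le\ell=d\delta\le Ch,\qquad ch\le d\le h^{2\sigma}.\tag{3.1}$$

Since $|\{r<\tau\}\cap Q|\le C\tau$, the function $r^{-b}$ is integrable on $Q$ for $b<1$. Hence

$$\int_Qd^2\,\mathrm dx\le Ch^2,\qquad\int_Q\ell^{-N}d^{-n}\,\mathrm dx=h^{-(2n+1)}\int_Q\delta^{-3/4}\,\mathrm dx\le Ch^{-(2n+1)}.\tag{3.2}$$

Let $\mathcal T$ be a regular triangulation of $Z$ such that each simplex $T$, of diameter $h_T$, contains a ball of radius $h_T/c_0$ and satisfies

$$h_T\le\ell(x)\le c_0h_T\quad\text{for }(x,t)\in T.$$

As $\ell$ has Lipschitz constant at most $h^{2\sigma}$, such a mesh is obtained by triangulating the maximal dyadic subcubes of $Z$ whose diameter does not exceed the minimum of $\ell$ on them. The mesh need not fit $\partial\Omega$. Let $z_T=(x_T,t_T)$ be the barycenter of $T$, and let $\mathcal T_\Omega$ consist of the simplices contained in $\Omega\times[-L,L]$.

For each $T$ set $d_T:=1/\lceil1/d(x_T)\rceil$ and $\mathcal N_T:=d_T\mathbb Z^n\cap[-2,2]^n$. The multilinear nodal basis functions $e_{T,a}\ge0$, $a\in\mathcal N_T$, satisfy on $[-2,2]^n$

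$$\sum_ae_{T,a}(s)\,(a,-1)=(s,-1),\qquad e_{T,a}(s)=0\ \text{ if }|s-a|>\sqrt n\,d_T.\tag{3.3}$$

Let $k:=\lceil\log(1/h)\rceil$, and let $V_h$ be the space of continuous, $\mathcal T$-piecewise polynomials of degree at most $k+1$. The Bernstein polynomials $B_{T,\beta}$ of degree $k$ on $T$ are nonnegative, sum to one, and have a common integral $b_T$. We put $z_{T,\beta}:=b_T^{-1}\int_TzB_{T,\beta}\,\mathrm dz\in T$.

Finally, let $\Gamma_h\subset\partial\Omega$ be a set of at most $Ch^{-2(n-1)}$ points such that every boundary point is within distance $h^2$ of it. The program has the unknowns $v\in V_h$ and $\theta=(\theta_{T,\beta,a})$:

$$(\mathfrak{LP}_h)\quad\begin{cases}\text{Minimize}&J(\theta):=\displaystyle\sum_{T\in\mathcal T_\Omega}\sum_{\beta,a}b_T\,\varphi(z_{T,\beta},a)\,\theta_{T,\beta,a},\\[2mm] \text{subject to}&\nabla v=\displaystyle\sum_{\beta,a}\theta_{T,\beta,a}B_{T,\beta}\,(a,-1)\quad\text{on each }T\in\mathcal T,\\[2mm] &\theta\ge0,\quad\theta_{T,\beta,0}\ge h^2,\quad\displaystyle\sum_{T,\beta,a}b_T\theta_{T,\beta,a}\le2|Q|,\\[2mm] &v(x,u_{\rm D}(x)-h^2)\ge1,\quad v(x,u_{\rm D}(x)+h^2)\le0\quad\text{for }x\in\Gamma_h.\end{cases}$$

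The function $v$ approximates the indicator of the subgraph of a solution. The first constraint is imposed by comparing Bernstein coefficients. The feasible set is compact and independent of $\varphi$. By (3.2), the number $M$ of unknowns and constraints satisfies

$$M\le Ck^N\sum_{T\in\mathcal T}d_T^{-n}+Ch^{-2(n-1)}\le Ch^{-(2n+1)}|\log h|^{n+1}.\tag{3.4}$$

### 3.2. Recovery of admissible pairs

The next statement is a discrete form of the coarea argument used in [4, 13, 17].

**Proposition 3.1.** *Assume (2.1) and (2.2), and let $(v,\theta)$ be feasible for $(\mathfrak{LP}_h)$. The level sets of $v$ determine $L$-Lipschitz functions $u_\lambda$, nonincreasing in $\lambda\in(0,1)$, and Young measures $\nu^\lambda$, such that $(u_\lambda,\nu^\lambda)$ is admissible for $(\mathfrak{RP})$ for almost all $\lambda$ and*

$$\int_0^1\bar\Phi(u_\lambda,\nu^\lambda)\,\mathrm d\lambda\le J(\theta)+CKh^\alpha.$$

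*Proof.* For $z$ in the interior of $T$, let $\mu_z$ be the measure on $\mathcal N_T$ with weights $\sum_\beta\theta_{T,\beta,a}B_{T,\beta}(z)$, and let $|\mu_z|$ be its mass. Then

$$-\partial_tv=|\mu_z|\ge h^2,\qquad\nabla_xv=\int s\,\mu_z(\mathrm ds),\qquad|\nabla_xv|\le-\Lambda\,\partial_tv.$$

Since $Z$ is convex, $v(x,t)\ge v(x',t')$ whenever $t\le t'-\Lambda|x-x'|$. The constraints on $\Gamma_h$ and the choice of $L$ give $v(x,-L)\ge1$ and $v(x,L)\le0$ for $x\in\overline\Omega$. Thus the equation $v(x,\hat u_\lambda(x))=\lambda$ defines a $\Lambda$-Lipschitz function $\hat u_\lambda$ on $\overline\Omega$, decreasing in $\lambda$.

We have $|\hat u_\lambda-u_{\rm D}|\le h^2$ on $\Gamma_h$, and therefore

$$|\hat u_\lambda-u_{\rm D}|\le(\Lambda+1)r+(\Lambda+2)h^2\quad\text{in }\Omega.$$

Define

$$u_\lambda:=\max\big\{u_{\rm D}-(\Lambda+2)r,\ \min\{\hat u_\lambda,\ u_{\rm D}+(\Lambda+2)r\}\big\}.$$

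This function has the boundary values $u_{\rm D}$ and satisfies $|u_\lambda|,|\nabla u_\lambda|\le L$. It equals $\hat u_\lambda$ on $\Omega_h:=\{x\in\Omega:r(x)>(\Lambda+2)h^2\}$. On $\Omega_h$ let $\nu^\lambda_x:=\mu_z/|\mu_z|$ with $z=(x,u_\lambda(x))$. On $\Omega\setminus\Omega_h$ let $\nu_x^\lambda$ be the Dirac mass at $\nabla u_\lambda(x)$.

The map $(x,t)\mapsto(x,v(x,t))$ is bi-Lipschitz from $\{z:x\in\Omega,\ 0<v(z)<1\}$ onto $\Omega\times(0,1)$, and its Jacobian has modulus $|\mu_z|$. The chain rule shows that $(u_\lambda,\nu^\lambda)$ is admissible for almost all $\lambda$.

By (3.1), each simplex meeting $\Omega_h\times[-L,L]$ belongs to $\mathcal T_\Omega$. A change of variables, (2.1), and $|\Omega\setminus\Omega_h|\le Ch^2$ yield

$$\int_0^1\bar\Phi(u_\lambda,\nu^\lambda)\,\mathrm d\lambda\le CKh^2+\sum_{T\in\mathcal T_\Omega}\sum_{\beta,a}\theta_{T,\beta,a}\int_T\varphi(z,a)B_{T,\beta}(z)\,\mathrm dz.$$

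Apply (2.2) at $(z_{T,\beta},a)$. The linear term integrates to zero, so the last integral is at most $b_T(\varphi(z_{T,\beta},a)+Kh_T^\alpha)$. The bound on $\sum b_T\theta_{T,\beta,a}$ completes the proof. ☐

## 4. An a-priori error estimate

It remains to convert an admissible pair into a feasible point of almost the same energy. We mollify the indicator of the subgraph with an analytic kernel and then interpolate. The mollification occurs only in the proof.

### 4.1. Two auxiliary results

Set $\vartheta:=e^{-8}/(2N+2)$ and

$$D_T:=\{z\in\mathbb C^N:|z_j-z_{T,j}|<h_T/\vartheta\ \text{ for all }j\}.$$

Let $P_Tf$ be the Taylor polynomial of $f$ of degree $k$ at $z_T$. Let $I_Tf$ be its Lagrange interpolant of degree $k+1$ at the equispaced nodes of $T$. The coefficients of a polynomial $q$ in the basis $(B_{T,\beta})$ are denoted by $[q]_\beta$.

**Lemma 4.1.** *If $f$ is holomorphic on $D_T$ and $|f|\le H$ there, then*

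$$|[P_Tf]_\beta-f(z_T)|\le H/4,\tag{4.1}$$

$$\|f-P_Tf\|_{L^\infty(T)}+\|f-I_Tf\|_{L^\infty(T)}+\big|[\nabla I_Tf-P_T\nabla f]_\beta\big|\le Ch^3H.\tag{4.2}$$

*Proof.* The Bernstein coefficients of degree $j$ of a product of $j$ affine functions are averages of products of their vertex values. They are therefore bounded by the product of the maximum norms of the factors. Cauchy's estimates now give

$$|[P_Tf]_\beta-f(z_T)|\le H\sum_{\mathbf j\in\mathbb N_0^N\setminus\{0\}}\vartheta^{|\mathbf j|}=H\big((1-\vartheta)^{-N}-1\big)\le H/4.$$

They also bound the Taylor remainders of degrees $k$ and $k+1$ on $T$ by $2^N(2\vartheta)^{k+1}H$.

Let $j=k+1$, and let $\lambda_0,\dots,\lambda_N$ be the barycentric coordinates of $T$. The Lagrange basis functions are

$$\frac1{\mathbf i!}\prod_{l=0}^N\prod_{0\le i<\mathbf i_l}(j\lambda_l-i),\qquad|\mathbf i|=j.$$

Hence the Bernstein coefficients of an interpolant are bounded by the maximum of its nodal values times $\sum_{\mathbf i}j^j/\mathbf i!\le(e(N+1))^j$.

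Apply this to the Taylor remainder of degree $k+1$. The difference between $I_Tf$ and the corresponding Taylor polynomial has coefficients bounded by $2^Ne^{-7(k+1)}H\le2^Nh^7H$. The gradient of that Taylor polynomial is $P_T\nabla f$. Differentiation increases the bound on the coefficients by at most the factor $Ck/h_T\le Ch^{-4}$. This proves (4.2). ☐

Fix an integer $m$ with $\sigma(2m-n-2)\ge6$. Let $\rho(y):=c_m(1+|y|^2)^{-m}$ have integral one over $\mathbb R^N$, and put $Y:=h^{-\sigma}$. Then

$$\int\rho(y)(1+|y|)^2\,\mathrm dy\le C,\qquad\int_{|y|>Y/2}\rho(y)(1+|y|)\,\mathrm dy\le Ch^6.\tag{4.3}$$

**Lemma 4.2.** *There is a smooth function $\varepsilon$ on $Q$ with*

$$\ell\le\varepsilon\le C\ell,\qquad|\nabla\log\varepsilon|\le C/\delta,\qquad|D^2\log\varepsilon|\le C/\delta^2,\tag{4.4}$$

*and with the following property. The function $\nabla\log\varepsilon$ and the kernel*

$$\kappa(z,z'):=\varepsilon(x)^{-N}\rho\big((z'-z)/\varepsilon(x)\big),\qquad z'\in\mathbb R^N,$$

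*extend holomorphically in $z$ to each $D_T$, where*

$$|\kappa(z,z')|\le2\kappa(z_T,z'),\qquad|\nabla\log\varepsilon(x)|\le C/\delta(x_T).\tag{4.5}$$

*Proof.* Consider the regularized distance

$$\eta(x):=\Big(\int_{\partial\Omega}\big(h^4+|x-\xi|^2\big)^{-n/2}\,\mathrm d\mathcal H^{n-1}(\xi)\Big)^{-1}.$$

A surface ball of radius $\tau\le C$ on $\partial\Omega$ has measure comparable to $\tau^{n-1}$. Summation over dyadic annuli gives $c\delta\le\eta\le C\delta$ on $Q$.

Fix $x_0\in Q$ and read $|x-\xi|^2$ as $\sum_j(x_j-\xi_j)^2$ for complex $x$. We have $h^4+|x_0-\xi|^2\ge\delta(x_0)^2/2$. Thus the integrand changes by a uniformly small relative amount on a complex ball of radius $c\delta(x_0)$ about $x_0$. On this ball $\log\eta$ is holomorphic and differs from $\log\eta(x_0)$ by at most one. On the ball of half the radius, Cauchy's estimates bound its first and second derivatives by $C/\delta(x_0)$ and $C/\delta(x_0)^2$.

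Set $\varepsilon:=Ah\eta^\gamma$ with a large constant $A$, and write $\varepsilon_T:=\varepsilon(x_T)$. The radius of $D_T$ is bounded both by $Ch^{2\sigma}\delta(x_T)$ and by $C\varepsilon_T/A$, with $C$ independent of $A$. On $D_T$ we therefore have $\varepsilon=\varepsilon_T(1+O(h^{2\sigma}))$ and, uniformly in $z'$,

$$\varepsilon^2+\sum_j(z_j-z_j')^2=\big(\varepsilon_T^2+|z_T-z'|^2\big)\big(1+O(A^{-1}+h^{2\sigma})\big).$$

Since $\kappa=c_m\varepsilon^{2m-N}\big(\varepsilon^2+\sum_j(z_j-z'_j)^2\big)^{-m}$, the assertions follow on fixing $A$ large and then $h_0$ small. ☐

### 4.2. Construction of a feasible point

**Proposition 4.3.** *Assume (2.1) and (2.2). For every admissible pair $(u,\nu)$ with $\operatorname{supp}\nu_x\subset\{|s|\le1\}$ there is a feasible point $(v,\theta)$ of $(\mathfrak{LP}_h)$ with*

$$J(\theta)\le\bar\Phi(u,\nu)+CKh^\alpha.$$

*Proof. Step 1: mollification.* Outside $\Omega$, extend $u$ by $u_{\rm D}$ and $\nu_x$ by the Dirac mass at $\nabla u_{\rm D}(x)$. Then $u$ is 1-Lipschitz on $\mathbb R^n$ and $|u|\le L-1$. Define a measure $\pi$ on points $\zeta=(z',s)=(x',t',s)$ by

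$$\int f\,\mathrm d\pi:=\int_{\mathbb R^n}\int f(x',u(x'),s)\,\nu_{x'}(\mathrm ds)\,\mathrm dx'.$$

Let $\chi$ be the indicator of $\{t<u(x)\}$. Its distributional gradient is the $z'$-marginal of $(s,-1)\pi$. Put

$$V(z):=\int\kappa(z,z')\chi(z')\,\mathrm dz'.$$

Then $0\le V\le1$ on $Z$. By (4.5), $V$ is holomorphic on each $D_T$, with $|V|\le2$.

For a parameter $e>0$ and $y=(z'-z)/e$ we have

$$\partial_e\big(e^{-N}\rho(y)\big)=-\operatorname{div}_{z'}\big(e^{-N}\rho(y)\,y\big).$$

The chain rule and integration by parts therefore give

$$\nabla V(z)=\int\kappa(z,z')\,\big(s+g(z,\zeta),-1\big)\,\pi(\mathrm d\zeta),\qquad g(z,\zeta):=\big((z'-z)\cdot(s,-1)\big)\nabla\log\varepsilon(x).\tag{4.6}$$

Write $y_T:=|z'-z_T|/\varepsilon_T$. By (4.4) and (4.5), $|g|\le Cd_T(1+y_T)$ on $D_T$. Define the following functions of $\zeta$, with $P_T$ acting on $z$:

$$\kappa_{T,\beta}:=[P_T\kappa]_\beta,\qquad s_{T,\beta}:=s+\frac{[P_T(\kappa g)]_\beta}{\kappa_{T,\beta}}.$$

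Estimates (4.1) and (4.5) show that

$$\tfrac12\kappa(z_T,z')\le\kappa_{T,\beta}\le\tfrac32\kappa(z_T,z'),\qquad|s_{T,\beta}-s|\le Cd_T(1+y_T).\tag{4.7}$$

The bounds on $D_T$ allow us to take Taylor coefficients under the integral in (4.6), so that

$$[P_T\nabla V]_\beta=\int\kappa_{T,\beta}\,(s_{T,\beta},-1)\,\mathrm d\pi.\tag{4.8}$$

*Step 2: feasibility.* If $y_T\le Y$, then $|s_{T,\beta}-s|\le Ch^\sigma\le1$, and hence $s_{T,\beta}\in[-2,2]^n$. The contribution of $\{y_T>Y\}$ to (4.8) is at most

$$C\varepsilon_T^{-N}Y^{n+2-2m}\int_{\mathbb R^n}\big(1+|x'-x_T|/\varepsilon_T\big)^{-n-1}\mathrm dx'\le C\varepsilon_T^{-1}h^6\le Ch^3.$$

Define $v^0\in V_h$ by $v^0|_T:=I_TV$, and set

$$\theta^0_{T,\beta,a}:=\int_{\{y_T\le Y\}}\kappa_{T,\beta}\,e_{T,a}(s_{T,\beta})\,\mathrm d\pi\ge0.$$

By (3.3), (4.2) and (4.8),

$$[\nabla v^0]_\beta=\sum_a\theta^0_{T,\beta,a}(a,-1)+w_{T,\beta},\qquad|w_{T,\beta}|\le Ch^3.$$

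To absorb the residual, let $v^1:=v^0-3h^2t$. For each $T$ and $\beta$ we can write

$$w_{T,\beta}+3h^2(0,-1)=h^2(0,-1)+\theta'(s',-1)\quad\text{with }h^2\le\theta'\le3h^2,\ |s'|\le1.$$

Add $\theta'e_{T,a}(s')$ to each $\theta^0_{T,\beta,a}$, and add a further $h^2$ for $a=0$. The resulting weights $\theta^1$ represent $\nabla v^1$ exactly and satisfy the required lower bounds. Moreover $J(\theta^1)\le J(\theta^0)+CKh^2$.

For $x\in\partial\Omega$ we have $2Y\varepsilon(x)\le Ch^{2+\sigma}<h^2$. As $u$ is 1-Lipschitz, (4.3) implies

$$V(x,u_{\rm D}(x)-h^2)\ge1-Ch^6,\qquad V(x,u_{\rm D}(x)+h^2)\le Ch^6.$$

By (4.2) and $|u_{\rm D}\pm h^2|\le2$, the values of $v^1$ at these points are at least $1-7h^2$ and at most $7h^2$, respectively. We put

$$v:=\frac{v^1-7h^2}{1-14h^2},\qquad\theta:=\frac{\theta^1}{1-14h^2}.$$

The constraints on $\Gamma_h$ then hold, and

$$\sum b_T\theta_{T,\beta,a}=\int_Q\big(v(x,-L)-v(x,L)\big)\,\mathrm dx\le(1+Ch^2)|Q|\le2|Q|.$$

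Thus $(v,\theta)$ is feasible. Since $\bar\Phi(u,\nu)\le K|\Omega|$, it suffices to prove the asserted bound for $J(\theta^0)$.

*Step 3: localization of the cost.* For fixed $\zeta=(z',s)$, call $T$ *near* if $y_T\le Y$. Let $\Pi_\zeta$ be the nonnegative measure that gives the mass $b_T\kappa_{T,\beta}e_{T,a}(s_{T,\beta})$ to the point $(z_{T,\beta},a)$, for all near $T\in\mathcal T_\Omega$ and all $\beta$, $a$. Then

$$J(\theta^0)=\int\Big(\int\varphi\,\mathrm d\Pi_\zeta\Big)\pi(\mathrm d\zeta).\tag{4.9}$$

If $T$ is near and $z\in T$, then $|z-z'|\le(Y+1)\varepsilon_T\le Ch^\sigma\delta(x_T)$. As $\delta$ is 1-Lipschitz, $\delta(x_T)$ and $\delta(x')$ are comparable, and

$$|z-z'|\le Ch^\sigma\delta(x').\tag{4.10}$$

If $r(x')\ge h^2$, then $x$ and $x'$ consequently lie on the same side of $\partial\Omega$. In particular, $\Pi_\zeta=0$ when $r(x')\ge h^2$ and $x'\notin\Omega$.

In all remaining cases $x'\in Q$. Write

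$$\varepsilon':=\varepsilon(x'),\qquad d':=d(x'),\qquad y=(\xi,\tau):=(z'-z)/\varepsilon'.$$

By (4.4) and (4.10), $\varepsilon(x)/\varepsilon'=1+O(h^\sigma)$ on near simplices. For $z$ in such a simplex, $\kappa(z_T,z')\le C(\varepsilon')^{-N}\rho(y)$ and $1+y_T\le C(1+|y|)$. Hence (4.3) gives

$$\sum_{T\text{ near}}|T|\,\kappa(z_T,z')(1+y_T)^2\le C.\tag{4.11}$$

By (4.7), the mass of $\Pi_\zeta$ is bounded by $C$. The points with $r(x')<h^2$ therefore contribute at most $CKh^2$ to (4.9).

*Step 4: cancellation of first-order terms.* Let $x'\in\Omega$ and $r(x')\ge h^2$. All near simplices then belong to $\mathcal T_\Omega$. Their union $U$ contains the ball $\{|y|\le Y/2\}$. Indeed, this ball lies in $Z$, and a simplex meeting it satisfies $\varepsilon_T=\varepsilon'(1+O(h^\sigma))$ and $h_T\le\varepsilon_T$.

On $U$ we have $d'|y|\le Ch^\sigma$. Taylor's formula and (4.4) yield

$$\log\frac{\varepsilon(x)}{\varepsilon'}=-\nabla\varepsilon(x')\cdot\xi+O(d'^2|y|^2),\qquad g=\big(y\cdot(s,-1)\big)\nabla\varepsilon(x')+O(d'^2|y|^2).$$

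For fixed $|z-z'|$, regard $\log\kappa$ as a function of $\log\varepsilon$. Its first two derivatives are bounded. At $\varepsilon=\varepsilon'$ the first derivative is $q(y):=2m-N-2m/(1+|y|^2)$. Thus

$$\kappa(z,z')=(\varepsilon')^{-N}\rho(y)\big(1-q(y)\nabla\varepsilon(x')\cdot\xi+O(d'^2|y|^2)\big).$$

Recall also that $z-z'=-\varepsilon'y$ and $\varepsilon'+|\nabla\varepsilon(x')|\le Cd'$.

Since $\rho$ and $q$ are even, all first-order terms are odd in $y$ and integrate to zero over the ball. Outside the ball we use (4.3) and $h\le Cd'$. It follows that

$$\int_U\kappa\,\mathrm dz=1+O(d'^2),\qquad\int_U\kappa\,(z-z',g)\,\mathrm dz=O(d'^2).\tag{4.12}$$

By (3.3) and the definitions of $b_T$ and $z_{T,\beta}$, the mass of $\Pi_\zeta$ and its first moment about $\zeta$ are

$$\sum_{T\text{ near}}\int_TP_T\kappa\,\mathrm dz\qquad\text{and}\qquad\sum_{T\text{ near}}\int_T\big((z-z')P_T\kappa,\ P_T(\kappa g)\big)\,\mathrm dz.$$

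According to (4.2), (4.5) and (4.11), these differ from the integrals in (4.12) by $O(h^3)$. By (3.3) and (4.7), each atom of positive mass arising from $T$ is within distance $Cd'(1+y_T)$ of $\zeta$. Using (4.11) once more, we obtain

$$\Big|\int\mathrm d\Pi_\zeta-1\Big|+\Big|\int(\tilde\zeta-\zeta)\,\Pi_\zeta(\mathrm d\tilde\zeta)\Big|\le Cd'^2,\qquad\int|\tilde\zeta-\zeta|^\alpha\,\Pi_\zeta(\mathrm d\tilde\zeta)\le Cd'^\alpha.$$

Integration of (2.2) against $\Pi_\zeta$ now gives

$$\int\varphi\,\mathrm d\Pi_\zeta\le\varphi(\zeta)+CK\,d(x')^\alpha.$$

Insert this into (4.9). By (3.2) and Hölder's inequality, $\int_\Omega d^\alpha\,\mathrm dx\le Ch^\alpha$. Together with Step 3 and $\varphi\ge0$, this proves $J(\theta^0)\le\bar\Phi(u,\nu)+CKh^\alpha$. ☐

### 4.3. The main result and its consequences

**Theorem 4.4.** *Let $|u_{\rm D}|,|\nabla u_{\rm D}|\le1$, assume (2.1) and (2.2), and let $h\le h_0$. Then $(\mathfrak{LP}_h)$ has a solution, its size is at most $Ch^{-(2n+1)}|\log h|^{n+1}$, and*

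$$\mathfrak m-CKh^\alpha\le\min(\mathfrak{LP}_h)\le\mathfrak m_1+CKh^\alpha.\tag{4.13}$$

*The pairs recovered from any solution satisfy*

$$\mathfrak m\le\int_0^1\bar\Phi(u_\lambda,\nu^\lambda)\,\mathrm d\lambda\le\mathfrak m_1+CKh^\alpha.\tag{4.14}$$

*In particular, if $\mathfrak m_1=\mathfrak m$, then*

$$|\min(\mathfrak{LP}_h)-\mathfrak m|\le CKh^\alpha,$$

*and $\bar\Phi(u_\lambda,\nu^\lambda)\le\mathfrak m+CKh^\alpha$ for a set of levels $\lambda$ of measure at least $1/2$. The constants $C$ and $h_0$ are independent of $\varphi$, $u_{\rm D}$ and $\alpha$.*

*Proof.* Proposition 4.3 applied to $u_{\rm D}$ and the Dirac masses at $\nabla u_{\rm D}$ shows that the compact feasible set is nonempty. The size was estimated in (3.4). Taking the infimum over $(u,\nu)$ in Proposition 4.3 gives the upper bound in (4.13). Proposition 3.1 and $\bar\Phi(u_\lambda,\nu^\lambda)\ge\mathfrak m$ give the lower bound and (4.14). The last assertion on the levels follows from Markov's inequality. ☐

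The program does not depend on $\alpha$, so the smoothness exponent need not be known. We next derive the counterpart of [3, Theorem 4.6]. In the two corollaries, constants may also depend on the data in their hypotheses.

**Corollary 4.5.** *In the setting of Theorem 4.4, let $(u,\nu)$ be a solution to $(\mathfrak{RP})$ with $\operatorname{supp}\nu_x\subset\{|s|\le1\}$.*

*(i) If $\bar\Phi(w,\tilde\nu)\ge\mathfrak m+c\|w-u\|^2_{L^2(\Omega)}$ for all admissible pairs with Lipschitz $w$, then*

$$\|u-u_{1/2}\|_{L^2(\Omega)}\le Ch^{\alpha/2}.\tag{4.15}$$

*(ii) Let $\varphi=F(x,s)+G(x,t)$ with $c_1|s|^p-c_2\le F\le c_2(1+|s|^p)$. Suppose that $F^{**}(x,\cdot)$ and $G(x,\cdot)$ are continuously differentiable and, for some unit vector $s^*$,*

$$\big([F^{**}]'_s(x,s_1)-[F^{**}]'_s(x,s_2)\big)\cdot(s_1-s_2)\ge c_4\big(s^*\cdot(s_1-s_2)\big)^2,$$

$$\big(G'_t(x,t_1)-G'_t(x,t_2)\big)(t_1-t_2)\ge-\ell_G(t_1-t_2)^2.$$

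*Assume $0\le C_{\rm P}\ell_G<c_4$, where $\|w\|_{L^2}^2\le C_{\rm P}\|s^*\cdot\nabla w\|_{L^2}^2$ on $W^{1,2}_0(\Omega)$. Then (4.15) holds. If, in addition, $[F^{**}]'_s(x,\cdot)$ is locally Lipschitz uniformly in $x$, then*

$$\int_0^1\big\|[F^{**}]'_s(\cdot,\nabla u_\lambda)-[F^{**}]'_s(\cdot,\nabla u)\big\|_{L^2(\Omega;\mathbb R^n)}^2\,\mathrm d\lambda\le Ch^\alpha.$$

*Proof.* (i) Since $u_\lambda(x)$ is monotone in $\lambda$, we have $|u_\lambda(x)-u(x)|\ge|u_{1/2}(x)-u(x)|$ for all $\lambda$ in one of the intervals $(0,1/2)$ and $(1/2,1)$. Hence

$$\|u_{1/2}-u\|^2_{L^2}\le2\int_0^1\|u_\lambda-u\|^2_{L^2}\,\mathrm d\lambda,$$

and (4.14) applies.

(ii) Minimizing $\bar\Phi(w,\cdot)$ over the Young measures gives $\int_\Omega F^{**}(x,\nabla w)+G(x,w)\,\mathrm dx$; cf. [3, (3.12)]. Thus $u$ minimizes this functional with value $\mathfrak m$, and satisfies its Euler–Lagrange equation for Lipschitz test functions. Put

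$$f_x(s):=F^{**}(x,s)-F^{**}(x,\nabla u)-[F^{**}]'_s(x,\nabla u)\cdot(s-\nabla u).$$

Then $f_x(s)\ge\frac{c_4}2(s^*\cdot(s-\nabla u))^2$. For admissible $(w,\tilde\nu)$ with Lipschitz $w$ we obtain

$$\bar\Phi(w,\tilde\nu)-\mathfrak m\ge\int_\Omega f_x(\nabla w)\,\mathrm dx-\frac{\ell_G}2\|w-u\|_{L^2}^2\ge\Big(1-\frac{C_{\rm P}\ell_G}{c_4}\Big)\int_\Omega f_x(\nabla w)\,\mathrm dx.$$

This implies the hypothesis of (i). Under the additional assumption there is a fixed $\tau>0$ such that, for $|s|\le L$,

$$0\le f_x\big(s-\tau f_x'(s)\big)\le f_x(s)-\tfrac\tau2|f_x'(s)|^2.$$

Taking $s=\nabla u_\lambda(x)$ and using (4.14) proves the stress estimate. ☐

For convex $G(x,\cdot)$ one may take $\ell_G=0$, so no restriction on the size of $\Omega$ remains. Because the constant in Theorem 4.4 is independent of the data, the gradient bound can also be removed, at the price of a smaller exponent.

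**Corollary 4.6.** *Let $u_{\rm D}$ be Lipschitz and*

$$c_1|s|^p-c_2\le\varphi(x,t,s)\le c_2(1+|t|^p+|s|^p).$$

*Suppose that, for all large $R$, the integrand $\varphi(x,Rt,Rs)+c_2$ satisfies (2.1) and (2.2) with $K\le c_3R^q$, where $q\ge0$. Let $(\mathfrak{RP})$ have a solution with $u\in W^{1,p+b}(\Omega)$ for some $b>0$. Then, for small $h$, the program for the problem rescaled with $R=h^{-\alpha/(q+b)}$ determines $\mathfrak m$ with error $O(h^{\alpha b/(q+b)})$. The recovered pairs have an energy excess of the same order for at least half of the levels.*

*Proof.* We use Lipschitz truncation [9]. For $w\in W_0^{1,p+b}(\Omega)$ and $\tau>0$ there is $w_\tau\in W_0^{1,\infty}(\Omega)$ with

$$|\nabla w_\tau|\le C\tau,\qquad|\{w_\tau\ne w\}|\le C\tau^{-p-b}\|w\|^{p+b}_{W^{1,p+b}}.$$

Take $w=u-u_{\rm D}$ and $\tau\ge1$, and set $\tilde u:=u_{\rm D}+w_\tau$.

Almost everywhere on $\{\tilde u=u\}$ we have $|u|+|\nabla u|\le C\tau$. The optimal measure $\nu_x$ is supported where $\varphi(x,u,\cdot)$ touches an affine function supporting its convex envelope at $\nabla u$. By the growth conditions, this affine function is bounded by $C(\tau^p+\tau^{p-1}|s|)$. Hence $\operatorname{supp}\nu_x\subset\{|s|\le C\tau\}$.

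Keep $\nu_x$ on $\{\tilde u=u\}$ and use the Dirac mass at $\nabla\tilde u$ elsewhere. This increases the energy by at most $C\tau^p\tau^{-p-b}$. Choosing $\tau=R/C$ gives $\mathfrak m_R\le\mathfrak m+CR^{-b}$. Theorem 4.4 bounds both errors by $C(R^{-b}+R^qh^\alpha)$. ☐

**Remark 4.7.** The integrability required in Corollary 4.6, for some small $b>0$, is the kind supplied by the global higher-integrability theory for minimizers with $p$-growth; see [11, Chapter 6].

## 5. Optimality of the rate

By (3.4), the error in (4.13) is at most $CK(M^{-1}\log^{n+1}M)^{\alpha/(2n+1)}$. We show that the exponent cannot be improved, using the classical bump-function method of information-based complexity [16]. Let $u_{\rm D}=0$, and let $\mathcal F$ be the set of nonnegative continuous integrands satisfying (2.1) and (2.2) for given $K$ and $\alpha$.

**Theorem 5.1.** *Let $\mathcal L$ be a linear map from the continuous integrands to $\mathbb R^M$, and let $\Psi:\mathbb R^M\to\mathbb R$ be arbitrary. If*

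$$\mathfrak m(\varphi)-E\le\Psi(\mathcal L\varphi)\le\mathfrak m_1(\varphi)+E\tag{5.1}$$

*for all $\varphi\in\mathcal F$, then $E\ge cKM^{-\alpha/(2n+1)}$. If $\mathcal L$ consists of point evaluations, the same conclusion holds when (5.1) is required only for those $\varphi\in\mathcal F$ with $\mathfrak m(\varphi)=\mathfrak m_1(\varphi)$.*

*Proof.* Fix a cube $Q_0\subset\Omega$ of small side length $b$ with $\operatorname{dist}(Q_0,\partial\Omega)\ge b$. Choose an integer $j$ with $2M\le j^{2n+1}\le CM$, and put $\tau:=b/j$. Divide $Q_0$ into $j^n$ cubes with centers $x_i$, and set $t_l:=l\tau$ for $1\le l\le j$. For $1\le q\le j^n$ choose points $s_q^+$, $s_q^-$ in the unit ball such that the $4j^n$ points $\pm s_q^+$, $\pm s_q^-$ have mutual distances at least $\tau$. This is possible if $b$ is small.

Let $\phi\ge0$ be a nonzero smooth, radially nonincreasing function on $\mathbb R^{2n+1}$, supported in the open ball of radius $1/2$. Define

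$$\psi_{ilq}(\zeta):=\tau^\alpha\sum_{e=\pm1}\Big[\phi\Big(\frac{\zeta-(x_i,t_l,es_q^+)}\tau\Big)-\phi\Big(\frac{\zeta-(x_i,t_l,es_q^-)}\tau\Big)\Big].$$

All bumps have disjoint supports. For $|a_{ilq}|\le1$, the sum $\psi_a:=\sum a_{ilq}\psi_{ilq}$ satisfies $|D^\iota\psi_a|\le C\tau^{\alpha-\iota}$ for $\iota=0,1,2$. It therefore satisfies (2.2) with a constant independent of $j$; take $\zeta^*=0$ if $\alpha\le1$ and $\zeta^*=D\psi_a(\zeta)$ otherwise. For suitable small constants $c_1,c_2>0$, both

$$\varphi_0:=c_1K\big(1+\max\{|s|-1,0\}^2\big)\qquad\text{and}\qquad\varphi_a:=\varphi_0+c_2K\psi_a$$

belong to $\mathcal F$. Clearly $\mathfrak m(\varphi_0)=\mathfrak m_1(\varphi_0)=c_1K|\Omega|$.

Let $a$ be a vertex of the polytope $\{a:|a_{ilq}|\le1,\ \mathcal L\psi_a=0\}$. All but at most $M$ of its coordinates have modulus one. Hence there are $l$ and $q$ with $\sum_i|a_{ilq}|\ge j^n/2$.

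Take $u:=\min\{t_l,r\}$, which equals $t_l$ on $Q_0$. On the $i$-th cube let $\nu_x$ give mass $1/2$ to each of $\pm s_q^-$ if $a_{ilq}\ge0$, and to each of $\pm s_q^+$ otherwise. Outside $Q_0$ use the Dirac mass at $\nabla u$. This pair is admissible and shows that

$$\mathfrak m_1(\varphi_a)\le c_1K|\Omega|-cK\tau^{\alpha+n}\sum_i|a_{ilq}|\le c_1K|\Omega|-cK\tau^\alpha.$$

Since $\mathcal L\varphi_a=\mathcal L\varphi_0$, condition (5.1) forces $2E\ge cK\tau^\alpha$.

If $\mathcal L$ consists of point evaluations, the points meet at most $M$ of the supports of the $\psi_{ilq}$. Choose $l$ and $q$ for which at least half of these supports are missed. Set $a_{ilq}=1$ for the missed supports with this $l$ and $q$, and let all other coefficients vanish. The pair above then attains $\min_{t,s}\varphi_a(x,t,s)$ for almost every $x$. Thus $\mathfrak m(\varphi_a)=\mathfrak m_1(\varphi_a)$, and the same estimate applies. ☐

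**Remark 5.2.** Theorem 5.1 covers every linear program with $M$ unknowns whose feasible set is independent of $\varphi$ and whose cost vector depends linearly on $\varphi$. The proof also covers deterministic adaptive choices of the measurements: apply it to those selected for $\varphi_0$. The theorem concerns the minimal value, and we do not claim that (4.15) is optimal.

## 6. Examples

### 6.1. The broken extremal

The two-dimensional benchmark of [3, Section 6] has

$$\varphi(x,t,s)=|s-a|^2|s+a|^2+(t-g(a\cdot x))^2,$$

with a unit vector $a$ and a polynomial $g$. Its solution is Lipschitz and has a Young measure with bounded support, but its gradient jumps across a line. The properties of $F^{**}$ needed in Corollary 4.5(ii) follow from [3, Lemma 6.1], and we may take $\ell_G=0$ and $\alpha=2$. After rescaling, the energy error is $O(h^2)$. The $L^2$-error of $u_{1/2}$ and the level-averaged stress error are $O(h)$. The mesh need not resolve the line of discontinuity.

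### 6.2. Coupled multi-well energies

Consider

$$\varphi(x,t,s)=\min_{1\le i\le I}\Big(\tfrac12C_i(x,t)\big(s-s_i(x,t)\big)\cdot\big(s-s_i(x,t)\big)+w_i(x,t)\Big),$$

with positive definite matrices $C_i$, offsets $w_i$ bounded below, and coefficients of class $C^{1,1}_{\rm loc}$. By Remark 2.1, condition (2.2) holds with $\alpha=2$. Whenever $\mathfrak m_R=\mathfrak m$ for some $R$, Theorem 4.4 gives the energy error $O(h^2)$. In [3, Section 7.3] the hypotheses are verified for at most $n$ fixed wells with equal moduli. Here the number of wells is arbitrary, and their positions, moduli and depths may depend on $x$ and, nonconvexly, on $u$.

These estimates are asymptotic. We have not optimized the constants or tested $(\mathfrak{LP}_h)$ numerically, and for convex relaxed problems with smooth solutions the methods of [6, 8] use fewer unknowns.
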